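# Discarding Inadmissible Updates in Recursive Stochastic Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**—A recursive algorithm is often kept in an admissible set by discarding every update that would leave it. We ask when this preserves convergence, for independent observations and square-summable gains. Consider the least mean squares algorithm with noise of zero mean and finite positive variance. We show that it converges to the true parameter for all bounded open convex sets containing that parameter, and all bounded regressors satisfying an excitation condition, if and only if the noise is Gaussian. For the sign algorithm, among continuous noise laws with positive density at a zero median, the logistic law plays the same role. The underlying property is detailed balance, for which we prove a general convergence theorem. We also show that a suitable dither makes discarding work for unbiased stochastic gradients of a smooth criterion, with bounded fourth moments, on any bounded Lipschitz domain.

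## I. INTRODUCTION

Recursive estimates must often be confined to an admissible set, such as a set of stable filters. It may be easy to test whether a point is admissible and hard to compute the nearest admissible point. A standard device is therefore to compute the update, test it, and keep the old estimate if the test fails [2, ch. 11].

The differential equation method does not say what this device does. Ljung [1, Theorem 4] treats an algorithm that is reset into a compact subset of the admissible set. He assumes that trajectories from this subset cannot reach the boundary, and warns of cluster points on the boundary otherwise. The convergence theorems of [3] retain such a boundary alternative. Later work gives a detailed theory for nearest-point projection and for prescribed directions of reflection [4]–[6]. When an update is discarded, however, the direction of the correction is chosen by the noise.

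The question of this paper is: *for which noise distributions is it safe to discard updates?* For the least mean squares (LMS) algorithm the associated differential equation is linear, globally stable, and the same for all zero-mean noises. Nevertheless, among noises of finite positive variance, only the Gaussian is safe for all convex sets and all exciting regressors. Every other such noise can make the estimate converge to a vertex of a tetrahedron that has the true parameter in its interior.

The closest earlier results that we know concern rejection in samplers with injected Gaussian noise. Zhang, Liang, and Charikar [7] bound hitting times at a fixed temperature, and Fishman *et al.* [8] obtain a reflected diffusion in the small-step limit. Here the gain decreases, convergence is with probability one (w.p.1), and the main results concern the algorithm's own noise.

Several of our tools are borrowed. That rejection preserves reversibility is the principle of the Metropolis algorithm; see [9] for its formulation by involutions. Free energy was used to analyze annealing in [10]. Our lower bound on its dissipation is related to the restricted Cheeger constant of [7]. Averaging over the distance to a face comes from the theory of random walks in orthants [11], and has been used for evolution strategies in [12].

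Section II describes the algorithm and Section III gives a heuristic account. The assumptions are listed in Section IV and the main theorems in Section V. Section VI gives a remedy for general noise, and Section VII contains examples. The theorems are proved in the Appendices.

## II. THE ALGORITHM

Let $D\subset\mathbb R^n$ be bounded and open, and let $x(0)\in D$. With $v(t)=Q(x(t-1),\varphi(t))$, the algorithm is

$$
x(t)=\begin{cases}x(t-1)+\gamma(t)v(t)&\text{if this point belongs to }D,\\ x(t-1)&\text{otherwise.}\end{cases}\tag{1}
$$

The observations $\varphi(t)$ will be independent, which is the case $A(\cdot)=0$ of [1]. Inside $D$ the associated differential equation is

$$
\dot x=f(x),\qquad f(x)=EQ(x,\varphi).\tag{2}
$$

Our principal example is the regression

$$
y(t)=\theta_0^T\psi(t)+e(t),\tag{3}
$$

where $\psi(\cdot)$ and $e(\cdot)$ are independent sequences, each independent and identically distributed (i.i.d.). We then write $\theta$ for the estimate and take

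$$
Q=\psi\,\Gamma(y-\theta^T\psi).\tag{4}
$$

The choice $\Gamma(u)=u$ gives LMS, the stochastic approximation algorithm of [1, Example 4]. The choice $\Gamma(u)=\operatorname{sign}u$ gives the sign algorithm. Put

$$
\xi_m=\Gamma(e-m).
$$

Given $\psi$, the proposed direction is $\xi_m\psi$ with $m=\psi^T(\theta-\theta_0)$. We write $\xi^+$ and $\xi^-$ for the positive and negative parts of $\xi$.

## III. HEURISTIC ANALYSIS

Suppose that $f$ points out of $D$ at a boundary point. The estimate then stays within $O(\gamma)$ of the boundary. Its distance, in units of $\gamma$, behaves like a random walk whose steps across zero are suppressed. The estimate slides along the boundary with the stationary mean of $v\,1\{\text{the step is accepted}\}$. This mean depends on the whole distribution of $v$, and need not resemble the projection of $f$.

One case is simple. Suppose that a step $v$ is $\exp(-U'(x)v)$ times as likely as the step $-v$, for some function $U$. At constant gain the unconstrained algorithm is then nearly reversible with respect to $\exp(-U/\gamma)$. Suppressing the transitions out of $D$ preserves this property. Thus (1) acts as a Metropolis sampler at temperature $\gamma$, and should seek a minimum of $U$ in $\bar D$.

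Conversely, the boundary can detect a lack of such balance. Frequent, very short regressors make the distances to two faces nearly exponentially distributed, with a rate $\kappa$ specified below. Now add a rare regressor whose step $\xi=\xi_m$ changes these distances by $a_1\xi$ and $-a_2\xi$. The mean of its accepted steps is approximately

$$
I(a_1,a_2)=E\big[\xi^+e^{-\kappa a_2\xi^+}\big]-E\big[\xi^-e^{-\kappa a_1\xi^-}\big].\tag{5}
$$

Tilting the faces varies $a_1$ and $a_2$, so (5) scans Laplace transforms of the step distribution. Any imbalance should therefore produce a current along some edge. We shall arrange for this current to lead away from $\theta_0$.

## IV. ASSUMPTIONS ON THE ALGORITHM

The basic conditions are the following.

**A.1:** The gains are positive and nonincreasing, $\gamma(t+1)/\gamma(t)\to1$, $\sum\gamma(t)=\infty$, and $\sum\gamma(t)^2<\infty$.

**A.2:** The observations are i.i.d., and $\sup_{x\in D}E|Q(x,\varphi)|^2<\infty$.

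A vector $w$ *points into* $D$ at $\bar x\in\bar D$ if, for some $\epsilon>0$,

$$
x+\tau w'\in D\quad\text{whenever } x\in D,\ |x-\bar x|<\epsilon,\ |w'-w|<\epsilon,\ 0<\tau<\epsilon .
$$

These vectors form an open convex cone $K(\bar x)$, the hypertangent cone [13]. It equals $\mathbb R^n$ at interior points and is nonempty at every point of a Lipschitz boundary. For convex $D$ it consists of the positive multiples of vectors in $D-\bar x$.

For $U\in C^2(\mathbb R^n)$, define the set of constrained stationary points

$$
D_U=\{\bar x\in\bar D:\ U'(\bar x)w\ge0\text{ for all }w\in K(\bar x)\}.
$$

It is closed and contains the minimizers of $U$ on $\bar D$. The conditions for convergence are as follows.

**B.1 (balance):** The law of $Q(x,\varphi)$ is

$$
b(x,v)\exp\{-\tfrac12U'(x)v\}\,\nu(dv),\tag{6}
$$

where $U\in C^2(\mathbb R^n)$, $\nu$ is a symmetric probability measure, and $b(x,v)=b(x,-v)$. The function $\log b$ is bounded, and is Lipschitz in $x\in D$ uniformly in $v$.

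**B.2 (excitation):** The support of $\nu$ spans $\mathbb R^n$ and meets $K(\bar x)$ for every $\bar x\in\partial D$.

No assumption is made about the direction of $f$ at the boundary.

For (3), (4), a *design* consists of a set $D$ and a law for $\psi$. We call it *admissible* if:

- $D$ is bounded, open, and convex;
- $\psi$ is bounded and $E\psi\psi^T>0$;
- for each boundary point, the line through it with direction $\psi$ meets $D$ with positive probability.

The last condition follows from the others if $\partial D$ is $C^1$. It also holds for every convex $D$ if the support of $\psi$ contains a neighborhood of zero.

The converse results use three conditions on the noise and on $\Gamma$.

**C.1:** $E\sup_{|m|\le M}\xi_m^2<\infty$ for every $M$.

**C.2:** $\xi_m$ is continuous in probability as a function of $m$.

**C.3:** $E\xi_m=-\alpha m+o(m)$ as $m\to0$, with $\alpha>0$, and $\sigma^2=E\xi_0^2>0$.

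We put $\kappa=2\alpha/\sigma^2$.

## V. MAIN THEOREMS

The first theorem shows that balance is sufficient.

**Theorem 1:** Consider (1) under A.1, A.2, B.1, and B.2. For Lebesgue almost every $x(0)\in D$,

$$
\operatorname{dist}(x(t),D_U)\to0\quad\text{w.p.1.}
$$

The set $D$ need not be convex, and $D_U$ may meet its boundary. The second theorem gives a converse within the family (4).

**Theorem 2:** Consider (1), (3), (4) under C.1–C.3. Suppose that for some $m$ the measure

$$
e^{\kappa m\xi/2}\,P(\xi_m\in d\xi)\tag{7}
$$

is not symmetric about zero. Then there is an admissible design in $\mathbb R^3$, in which $D$ is an open tetrahedron containing $\theta_0$, with the following property. For every gain sequence satisfying A.1, there is a nonempty open set of initial values from which $\theta(t)$ converges with positive probability to a vertex of $D$.

Under a more restrictive hypothesis, corners are unnecessary.

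**Theorem 3:** Assume C.1–C.3. Suppose that for some $m>0$,

$$
E\xi_m<0<E\xi_m^+,\qquad E\xi_m^+\ne E\big[\xi_m^-e^{-\kappa m\xi_m^-}\big].\tag{8}
$$

Then there is an admissible design in $\mathbb R^2$, with $\theta_0\in D$ and $\partial D$ of class $C^\infty$, with the following property. For every gain sequence satisfying A.1, there is a nonempty open set of initial values from which $\operatorname{dist}(\theta(t),\partial D)\to0$ with positive probability.

Call a noise law *safe* for $\Gamma$ if $\theta(t)\to\theta_0$ w.p.1 for every dimension, every admissible design with $\theta_0\in D$, every gain sequence satisfying A.1, and almost every initial value.

**Corollary 1:** A noise law with zero mean and finite positive variance is safe for LMS if and only if it is Gaussian. In the Gaussian case, under A.1 and for every admissible design, every $\theta_0$, and every initial value, $\theta(t)$ converges w.p.1 to the point of $\bar D$ nearest to $\theta_0$ in Euclidean distance.

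**Corollary 2:** Let the noise have a continuous distribution function $F$ with $F(0)=1/2$ and $0<F'(0)<\infty$. It is safe for the sign algorithm if and only if $F(u)=1/(1+e^{-\kappa u})$ for some $\kappa>0$.

*Remark:* If $\theta_0\notin\bar D$, the constrained least squares solution is the nearest point in the metric given by $E\psi\psi^T$. Thus even with Gaussian noise, discarding generally solves a different constrained problem from orthogonal projection.

The corollaries are derived in Section VII.

## VI. A REMEDY FOR GENERAL NOISE

The designer cannot choose the noise, but can make the proposed steps approximately balanced. Let $\zeta(t)$ be independent standard normal vectors, independent of the observations. Replace the proposed point in (1) by

$$
x(t-1)+\gamma(t)Q(x(t-1),\varphi(t))+s(t)\zeta(t),\tag{9}
$$

and discard it, as before, if it is outside $D$. This still requires only one membership test per step.

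**Theorem 4:** Let $D$ be bounded and open, with $K(\bar x)\neq\emptyset$ at every boundary point. Let the observations be i.i.d., with

$$
EQ(x,\varphi)=-\nabla J(x),\qquad J\in C^2(\mathbb R^n),\qquad \sup_{x\in D}E|Q(x,\varphi)|^4<\infty .
$$

Take $\gamma(t)=t^{-\beta}$ and $s(t)=t^{-\beta'}$, where $\beta\le1$ and $1/2<\beta'<(3\beta-1)/2$. Then, for every $x(0)\in D$, $\operatorname{dist}(x(t),D_J)\to0$ w.p.1.

One possible choice is $\gamma(t)=1/t$ and $s(t)=t^{-3/4}$.

## VII. EXAMPLES

### Example 1—Least Mean Squares

Let $e$ be $N(0,\sigma^2)$, and put $x=\theta-\theta_0$ and $m=\psi^Tx$. Given $\psi$, the variable $\xi=e-m$ has density $\exp(-m\xi/\sigma^2-m^2/2\sigma^2)$ with respect to the law of $e$. For $v=\xi\psi$ we have $m\xi=x^Tv$. Hence (6) holds with $\nu$ the law of $e\psi$ and

$$
U=|x|^2/\sigma^2,\qquad b(x,v)=E\big[\exp\{-(\psi^Tx)^2/2\sigma^2\}\mid e\psi=v\big].
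$$

The function $b$ can be taken even in $v$ because $e$ is symmetric. It has the required regularity because $\psi$ is bounded. Admissibility gives B.2, and $D_U$ consists of the point of $\bar D$ nearest to $\theta_0$. Theorem 1 applies. The exceptional initial values are removed in Step 6 of Appendix I.

Conversely, any noise of zero mean and variance $\sigma^2\in(0,\infty)$ satisfies C.1–C.3, with $\kappa=2/\sigma^2$. If it is safe, Theorem 2 shows that (7) is symmetric for every $m$. The functions $e^{\kappa m\xi/2}$ and $e^{-\kappa m\xi/2}$ then have the same integral against (7). This gives

$$
E\exp(\kappa me)=\exp(\kappa m^2)\quad\text{for all }m,
$$

so $e$ is Gaussian. Corollary 1 is proved.

For the Laplace density $\frac12\exp(-|u|)$ we have $\kappa=1$. If $m>2$, then

$$
E\big[\xi_m^-e^{-m\xi_m^-}\big]\le\frac{\exp(-m)}{2(m-1)^2}<\frac{\exp(-m)}2=E\xi_m^+ .
$$

Thus Theorem 3 applies, and Laplace noise already fails in a smooth planar domain.

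### Example 2—The Sign Algorithm

Under the hypotheses of Corollary 2, conditions C.1–C.3 hold with $\kappa=4F'(0)$. Symmetry of (7) reads

$$
(1-F(m))e^{\kappa m/2}=F(m)e^{-\kappa m/2},
$$

which holds for all $m$ exactly when $F$ is logistic. In that case (6) holds with $\nu$ the symmetrized law of $\psi$, $U=\kappa|x|^2/2$, and $b(x,v)=1/\cosh(\kappa x^Tv/2)$. Theorems 1 and 2 give Corollary 2.

### Example 3—A Failure in a Disk

For bounded noise a failure can be seen directly. Use LMS with $\theta_0=0$ and $|e|\le1$, and let $\psi$ take the values $(1,2)$ and $(1,3)$. Let $D$ be the disk with center $(0,2)$ whose boundary passes through $\theta^*=(2,0)$. It contains $\theta_0$.

The function $L(\theta)=(-1,1)\cdot(\theta-\theta^*)$ is positive on $D$. Within distance $0.3$ of $\theta^*$, every step is a negative multiple of $\psi$. An accepted step therefore reduces $L$ by at least $1/\sqrt5$ times its length. If $|\theta(0)-\theta^*|<0.07$, the total path length is at most $\sqrt5L(\theta(0))<0.23$. The estimate never leaves this neighborhood.

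## VIII. CONCLUSIONS

When updates are discarded, the differential equation (2) no longer determines whether the algorithm converges. A symmetry of the step distribution is sufficient for convergence to constrained stationary points. For LMS and the sign algorithm, this symmetry is also necessary if convergence is required for all admissible designs. For stochastic gradient algorithms it can be supplied by a dither.

Two questions remain open. We have not treated dependent observations. We also do not know whether every non-Gaussian noise makes LMS fail in some *smooth* convex domain; Theorem 3 proves this under (8).

## APPENDIX I
## PROOF OF THEOREMS 1 AND 4

### Outline

We show that a free energy decreases up to summable errors, and that probability mass away from $D_U$ forces it to decrease. This bounds the time spent away from $D_U$. We then rule out brief excursions.

The letters $C,c$ denote positive constants that may change. We write KL for relative entropy and $\|\cdot\|$ for an $L^2$ norm. For probability densities $p,p'$ we use the standard inequalities

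$$
\|\sqrt p-\sqrt{p'}\|^2\le \mathrm{KL}(p\,\|\,p'),\qquad
\int|F||p-p'|\le\|\sqrt p-\sqrt{p'}\|\Big(2\int|F|^2(p+p')\Big)^{1/2}.\tag{I.1}
$$

Both theorems concern a chain that proposes $x(t-1)+s(t)v(t)$ and accepts if this point is in $D$. Let $\rho(t)>0$ be bounded, and put

$$
\gamma=s\rho,\qquad T=s/\rho .
$$

We assume the following.

1. The ratios $s(t+1)/s(t)$ and $\rho(t+1)/\rho(t)$ tend to one, $T$ is nonincreasing, and $\sum s^2<\infty$.
2. The symmetric probability measure $\nu$ satisfies B.2. The functions $k_t(x,v)=b_t(x,v)\exp\{-\frac12\rho(t)U'(x)v\}$ are probability densities in $v$ with respect to $\nu$. Here $b_t$ is even in $v$, $|\log b_t|\le C$, and $\log b_t$ has Lipschitz constant $C\rho(t)$ in $x$.
3. Given the past, $v(t)$ has density $\ell_t(x(t-1),v)$ with respect to $\nu$, with uniformly bounded second moment. Moreover, $\mathrm{KL}(\ell_t(x,\cdot)\|k_t(x,\cdot))\le r(t)$, where $\sum Tr<\infty$.

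Theorem 1 is the case $\rho=1$, $r=0$. Let $D^\epsilon=\{x\in\bar D:\operatorname{dist}(x,D_U)\ge\epsilon\}$.

**Lemma 1:** Under conditions 1–3, start the chain at any time $t_0$ from the uniform distribution on $D$. Then, for every $\epsilon>0$,

$$
\sum_t\gamma(t)P(x(t)\in D^\epsilon)<\infty.\tag{I.2}
$$

Steps 1 and 2 prove the lemma.

### Step 1—The Free Energy

On $D\times\mathbb R^n$ define

$$
\iota_t(x,v)=\begin{cases}(x+s(t)v,-v)&\text{if }x+s(t)v\in D,\\(x,v)&\text{otherwise.}\end{cases}
$$

This is an involution preserving $dx\,\nu(dv)$. The first component of $\iota_t(x(t-1),v(t))$ is $x(t)$. In particular, $x(t)$ has a density $p_t$. Put

$$
H(t)=\int p_t\log(|D|p_t)\,dx\ge0,\qquad
\Delta(t)=\mathrm{KL}\big((p_{t-1}\ell_t)\circ\iota_t\,\big\|\,p_tk_t\big)\ge0 .
$$

Compute the relative entropy of $(p_{t-1}\ell_t)\circ\iota_t$ with respect to $k_t/|D|$, first by the chain rule and then by changing variables. This gives

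$$
H(t)+\Delta(t)=H(t-1)+E\log\frac{\ell_t}{k_t}+E\log\frac{k_t}{k_t\circ\iota_t},\tag{I.3}
$$

where the ratios are evaluated at $(x(t-1),v(t))$.

For a discarded step the last logarithm is zero. For an accepted step from $x$ to $x'=x+sv$, condition 2 and Taylor's formula give

$$
\log\frac{k_t(x,v)}{k_t(x',-v)}=-\frac{U(x')-U(x)}{T}+O\big(\rho s(|v|+|v|^2)\big).\tag{I.4}
$$

By induction all terms in (I.3) are finite, and

$$
T(t)\Delta(t)\le T(t)[H(t-1)-H(t)]+EU(x(t-1))-EU(x(t))+T(t)r(t)+Cs(t)^2 .
$$

The partial sums of the first term on the right are nonpositive, since $H(t_0)=0$, $H\ge0$, and $T$ is nonincreasing. As $U$ is bounded on $D$,

$$
\sum_tT(t)\Delta(t)<\infty.\tag{I.5}
$$

### Step 2—Mass Away From $D_U$ Causes Dissipation

Fix $\bar x\in\bar D\setminus D_U$. We first find $\bar v_1,\dots,\bar v_l\in\operatorname{supp}\nu$ whose partial sums $S_j$ satisfy

$$
S_j\in K(\bar x)\quad(1\le j\le l),\qquad U'(\bar x)S_l<0.\tag{I.6}
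$$

Choose $w\in K(\bar x)$ with $U'(\bar x)w<0$. The support of $\nu$ contains a basis and its negative. Hence there is a path with these steps that follows the ray through $w$ to infinity, within some fixed distance $R$.

Take $v_0\in K(\bar x)\cap\operatorname{supp}\nu$. Precede the path by $N$ steps $v_0$, with $N$ so large that the closed ball of radius $R$ about $Nv_0$ lies in $K(\bar x)$. Since $K(\bar x)$ is a convex cone, a sufficiently long initial part of this path satisfies (I.6).

Let $g_t=\sqrt{p_t}$, extended by zero outside $D$. By (I.1) and the triangle inequality,

$$
\big\|\sqrt{p_{t-1}k_t}-\sqrt{(p_tk_t)\circ\iota_t}\,\big\|^2\le2(\Delta(t)+r(t)).\tag{I.7}
$$

Choose a small neighborhood $O$ of $\bar x$ and small balls $O_j$ about the $\bar v_j$. For $x_0\in O\cap D$ and $v_j\in O_j$, put $x_j=x_{j-1}+s(t+j)v_j$. By (I.6) and condition 1, all $x_j$ belong to $D$ when $t$ is large. By (I.4), the factors

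$$
\lambda_j=\big[k_{t+j}(x_{j-1},v_j)/k_{t+j}(x_j,-v_j)\big]^{1/2}
$$

are bounded and satisfy $\prod_j\lambda_j\ge1+c\rho(t)$.

Each $O_j$ has positive $\nu$-measure, and the densities $k_t$ are bounded below for bounded $v$. Thus (I.7) allows us to choose $v_j\in O_j$, depending on $t$ but not on $x_0$, such that

$$
\int_{O\cap D}\big|g_{t+j}(x_j)-\lambda_jg_{t+j-1}(x_{j-1})\big|^2dx_0\le C\bar\Delta(t),
$$

where $\bar\Delta(t)=\sum_{j=1}^l(\Delta+r)(t+j)$.

Let $0\le\chi\le1$ be Lipschitz, supported in $O$, and equal to one near $\bar x$. Put

$$
A^2=E\chi(x(t))^2,\qquad B^2=\int\chi(x_0)^2p_{t+l}(x_l)\,dx_0 .
$$

Chaining the $l$ estimates gives $(1+c\rho)A\le B+C\bar\Delta^{1/2}$. Squaring and using Young's inequality, we obtain

$$
(1+c\rho)A^2\le B^2+C\bar\Delta/\rho .
$$

The shift $x_l-x_0$ is $O(s)$, and $E|x(t+l)-x(t)|=O(s)$. Hence $B^2\le A^2+Cs$, and therefore

$$
\gamma A^2\le C(s^2+T\bar\Delta).
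$$

The right side is summable by (I.5) and conditions 1 and 3. A finite covering of $D^\epsilon$ proves Lemma 1. ∎

### Step 3—Conclusion of Theorem 1

Start from the uniform distribution. By (I.2), w.p.1,

$$
\sum_t\gamma(t)1\{x(t)\in D^\epsilon\}<\infty\quad\text{for every }\epsilon>0.
$$

Since $\sum\gamma=\infty$, the estimate is outside $D^\epsilon$ infinitely often.

Suppose that it also visits $D^{2\epsilon}$ infinitely often. Then it makes infinitely many disjoint passages from $D^{2\epsilon}$ to the complement of $D^\epsilon$. Along each passage $\sum\gamma(t)|v(t)|\ge\epsilon$, while the sum of the gains tends to zero.

This has probability zero. Indeed, the conditional means of $|v(t)|$ are bounded, and the martingale $\sum\gamma(t)(|v(t)|-E[|v(t)|\mid\text{past}])$ converges. Fubini's theorem now gives Theorem 1. ∎

### Step 4—The Dithered Algorithm Is Nearly Balanced

For (9), put $\rho=\gamma/s$ and $v=\zeta+\rho Q$. Let $\nu=N(0,I)$ and $U=2J$, and let $k_t$ be the density of $N(-\rho\nabla J(x),I)$ with respect to $\nu$. Conditions 1 and 2 hold. For condition 3 we claim that every centered $X$ independent of $\zeta$ satisfies

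$$
\mathrm{KL}(\zeta+\rho X\,\|\,\zeta)\le\rho^4E|X|^4.\tag{I.8}
$$

Let $h$ be the density of $\zeta+\rho X$ with respect to $\nu$. Then $\nabla\log h=\rho R$, where $R(v)=E[X\mid\zeta+\rho X=v]$. The Gaussian logarithmic Sobolev inequality [14] states that

$$
\int h\log h\,d\nu\le\tfrac12\int|\nabla\log h|^2h\,d\nu .
$$

Thus the left side of (I.8) is at most $\frac12\rho^2E|R|^2$. With $X'$ an independent copy of $X$,

$$
E|R|^2=E\,X^T[R(\zeta+\rho X)-R(\zeta+\rho X')].
$$

Given $X$ and $X'$, the square roots of the two normal densities are at distance at most $\rho|X-X'|/2$. By (I.1) and the Cauchy–Schwarz inequality,

$$
E|R|^2\le\rho^2E\big[|X|^2|X-X'|^2\big]\le2\rho^2E|X|^4 .
$$

This proves (I.8). Taking $X=Q+\nabla J$ gives $r=C\rho^4$. Then $Tr=C\gamma^3/s^2$ is summable, so Lemma 1 applies.

### Step 5—Excursions of the Dithered Algorithm

The path length is no longer controlled by $\sum\gamma$. We use instead a decomposition into forward and backward martingales, following the idea of Lyons and Zheng [15].

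Start from the uniform distribution. Let $\chi=(\operatorname{dist}(\cdot,D_U)-2\epsilon)^+$, and put

$$
F_t(x,v)=[\chi(x+sv)-\chi(x)]1\{x+sv\in D\},\qquad B_t(x)=\int F_t(x,v)\,\nu(dv).
$$

Then $|F_t|\le s|v|\,(1_{D^\epsilon}(x)+s|v|/\epsilon)$. Writing $(x(t),\hat v(t))=\iota_t(x(t-1),v(t))$, we have

$$
\chi(x(t))-\chi(x(t-1))=F_t(x(t-1),v(t))=-F_t(x(t),\hat v(t)).
$$

We compare the conditional means of these two values of $F_t$, given $x(t-1)$ and $x(t)$ respectively, with $B_t$. Set

$$
P_t=P(x(t-1)\in D^\epsilon)+P(x(t)\in D^\epsilon)+s^2 .
$$

By (I.1) and the fourth moment bound, replacing either conditional density by $k_t$ causes an expected absolute error of at most

$$
Cs\sqrt{(\Delta+r)P_t}\le C\,[T(\Delta+r)+\gamma P_t].
$$

Since $|k_t-1|\le C\rho e^{C|v|}$, replacing $k_t$ by one causes a further expected error of at most $C\gamma(P_t+s)$. These bounds are summable by (I.2) and (I.5). Consequently,

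$$
2[\chi(x(t))-\chi(x(t-1))]=M(t)-\hat M(t)+B_t(x(t-1))-B_t(x(t))+R_t,
$$

where $\sum E|R_t|<\infty$.

Here the $M(t)$ are martingale differences. By the Markov property, the $\hat M(t)$ are reverse martingale differences. Both have variances $O(s^2)$, so Doob's inequality shows that both series converge w.p.1.

Differentiating the normal density with respect to its scale gives

$$
|B_{t+1}-B_t|\le C(s(t)-s(t+1)).
$$

Since also $|B_t|\le Cs(t)$, the series of $B$-terms converges. Thus $\chi(x(t))$ converges w.p.1. Its limit is zero by (I.2) and $\sum\gamma=\infty$. As $\epsilon$ is arbitrary, Theorem 4 holds for almost every initial value.

### Step 6—Arbitrary Initial Values

For every starting time, the probability of nonconvergence is zero from almost every starting point. Let $u(t)$ be its supremum over all starting points at time $t$.

Suppose that there are $l$ and $c>0$ such that, for large $t$ and every value of $x(t)$, the law of $x(t+l)$ has an absolutely continuous part of mass at least $c$. Then $u(t)\le(1-c)u(t+l)$. Iteration gives $u(t)=0$ for large $t$, and hence for all $t$.

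By compactness it suffices to verify this property near each $\bar x\in\bar D$. For (9), take $l=1$ and require $v$ to lie in a small ball in $K(\bar x)$.

For Gaussian LMS, take $l=n+1$. Require the first direction to be near a point of $K(\bar x)\cap\operatorname{supp}\nu$. Require the next $n$ directions to be sufficiently small multiples of linearly independent regressors. This event has probability bounded below, and all its steps are accepted. Given the regressors and the first step, the last $n$ coefficients have a joint density, so the endpoint has a density.

This completes the proofs of Theorem 4 and Corollary 1. ∎

## APPENDIX II
## PROOF OF THEOREMS 2 AND 3

### Outline

We construct a set on whose boundary the current (5) leads into a trap. We then replace the averaging argument of Section III by one-step drift inequalities. Throughout, $m$ is the number in the hypothesis of the theorem, and $x=\theta-\theta_0$.

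### Step 1—The Design

Put $x^*=(1,0,0)$, $\psi_1=(1,1,0)$, and $\psi_2=(1,0,1)$. Given numbers with $w^\circ\ne0$ and

$$
u_1^\circ+u_2^\circ+mw^\circ=-1,\tag{II.1}
$$

put $\psi_0=(m,-u_1^\circ/w^\circ,-u_2^\circ/w^\circ)$. Then $x^*+u_1^\circ\psi_1+u_2^\circ\psi_2+w^\circ\psi_0=0$. It follows that $\psi_0,\psi_1,\psi_2$ form a basis. In the coordinates

$$
x=x^*+u_1\psi_1+u_2\psi_2+w\psi_0,
$$

the true parameter is $(u_1^\circ,u_2^\circ,w^\circ)$. For the planar construction, delete the third component of each vector and omit $\psi_2$, $u_2$, and $u_2^\circ$.

*The tetrahedron.* If $a_1-a_2=m$, then

$$
I(a_1,a_2)=E\big[\xi\exp\{\kappa m\xi/2-\kappa(a_1+a_2)|\xi|/2\}\big].
$$

If this vanished for all such $a_1,a_2>0$, uniqueness of Laplace transforms would make (7) symmetric. It is therefore nonzero for some pair. After a small change of $a_1$ we have

$$
(a_1-a_2-m)\,I(a_1,a_2)<0 .
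$$

Let $\omega=\operatorname{sign}(a_1-a_2-m)$, so that $\omega I<0$. Define the slacks

$$
d_1=u_1+a_1w,\qquad d_2=u_2-a_2w .
$$

Place the true parameter at $d_1=d_2=1$ and $w^\circ=3/(a_1-a_2-m)$. This satisfies (II.1). Take

$$
D=\{d_1>0,\ d_2>0,\ \omega w>0,\ d_1+d_2+\omega w<3+|w^\circ|\}.
$$

This tetrahedron contains the true parameter and has $x^*$ as a vertex.

*The planar domain.* By (8), the function $I(a,0)$ increases strictly from $E\xi_m<0$ to $E\xi_m^+>0$, and its zero differs from $m$. Choose $a_->a_+>0$, both on the same side of $m$, with

$$
I(a_-,0)>0>I(a_+,0).
$$

Choose $w^\circ$ with $(a_\pm-m)w^\circ>1$, and put $u_1^\circ=-1-mw^\circ$.

For a small $r>0$, let $h$ be smooth and convex, with $h(w)=-a_\pm w$ for $\pm w\ge r/4$. Put $d_1=u_1-h(w)$. Then $d_1>0$ at the true parameter. Let $D$ be a bounded, smooth, convex open subset of $\{d_1>0\}$ that agrees with it in a large disk containing $0$ and $x^*$. On the side $\omega w\ge r/4$, where $\omega=\pm1$, set $a_1=a_\omega$ and $a_2=0$. Again $\omega I<0$.

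*The regressors.* In both cases, let $\psi$ equal $\psi_0$ with probability $\eta$, and be uniform in the unit ball with probability $\eta^2$. Divide the remaining probability equally among the vectors $\delta\psi_j$, $1\le j<n$, and call each share $p$. The uniform component makes the design admissible.

We work in

$$
N=\{x\in D:\ |w|<r,\ d_j<r\text{ for }1\le j<n\}.
$$

On $N$ we have $\psi_0^Tx=m+O(r)$ and $\psi_j^Tx=1+O(r)$. We shall choose $\delta$ and $r$ small, and then $\eta/\delta^2$ small. None of these choices depends on the gains.

### Step 2—The Correctors

Fix $\omega$, and let $\pi$ be the exponential law of rate $\kappa$. For $m'$ near $m$ and $z>0$, define

$$
J_1(z,m')=-\omega E[\xi_{m'}^-;\ a_1\xi_{m'}^-<z],\qquad
J_2(z,m')=\omega E[\xi_{m'}^+;\ a_2\xi_{m'}^+<z].
$$

Then $\int(J_1+J_2)(z,m)\,\pi(dz)=\omega I<0$.

There are Lipschitz functions $\Phi_j$, constant for large $z$, and numbers $c_j$ such that

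$$
\Phi_j\ge J_j(\cdot,m')\ \text{ for all }m'\text{ near }m,\qquad c_j>\int\Phi_j\,d\pi,\qquad c_1+c_2<0.\tag{II.2}
$$

To see this, note that $J_j$ is bounded and monotone in $z$. By C.1 and C.2, it converges as $m'\to m$ at infinity and at every continuity point of $J_j(\cdot,m)$. Divide $(0,\infty)$ at such points into finitely many intervals of small $\pi$-measure. On each interval take the larger of the two endpoint limits, add a small constant, and smooth the resulting step function from above.

In the planar case $J_2$ does not depend on $z$. There we take $\Phi_2$ constant and need no corrector with index 2.

For $1\le j<n$, define $G_j$ on $[0,\infty)$ by $G_j(0)=0$ and

$$
G_j'(z)=\frac2{\sigma^2}\int_0^\infty[\Phi_j(z+u)-c_j]e^{-\kappa u}\,du .
$$

Then

$$
\tfrac12\sigma^2G_j''-\alpha G_j'=c_j-\Phi_j,\qquad G_j'(0)<0,\tag{II.3}
$$

and $G_j'$ is constant for large $z$. Extend $G_j$ to $\mathbb R$ so that it decreases on $(-\infty,z_0]$ for some $z_0>0$, with $G_j'$ bounded and $G_j''$ bounded and uniformly continuous. Put

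$$
L_\gamma(x)=\omega w+\frac{\eta\gamma}{p\delta^2}\sum_{1\le j<n}G_j(d_j/\gamma).
$$

For $\eta\le\delta^2$ this function is Lipschitz in $x$, uniformly in $\gamma$. Since $G_j(z)-zG_j'(z)$ is bounded for $z\ge0$, we also have

$$
|\partial_\gamma L_\gamma|\le C,\qquad |L_\gamma-\omega w|\le C\sum_jd_j.\tag{II.4}
$$

### Step 3—The Drift

We claim that, for each $\epsilon>0$, all large $t$, and $x(t-1)\in N$,

$$
E[d_j(x(t))-d_j(x(t-1))\mid\text{past}]\le-c\gamma(t)\quad\text{if }d_j\ge\epsilon,\tag{II.5}
$$

$$
E[L_{\gamma(t)}(x(t))-L_{\gamma(t)}(x(t-1))\mid\text{past}]\le-c\gamma(t)\quad\text{if }\omega w\ge\epsilon.\tag{II.6}
$$

In the planar case, (II.6) is asserted only for $\epsilon=r/2$.

By C.1, steps longer than any fixed constant contribute $o(\gamma)$ to these means. We may therefore ignore parts of the boundary at a fixed positive distance.

The regressor $\delta\psi_j$ changes $d_j$ and leaves $w$ and the other slack unchanged. By C.3, it contributes at most $-p\alpha\delta^2\gamma/2+o(\gamma)$ to (II.5). The two rare types of regressor contribute $O(\eta\gamma)$. This proves (II.5) when $\eta/\delta^2$ is small.

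For (II.6), put $z_j=d_j/\gamma$. Under the regressor $\delta\psi_j$, the proposed value of $z_j$ is $z_j+\delta\xi$, with $\xi=\xi_{\delta(1+O(r))}$. Taylor's formula, C.1–C.3, and (II.3) give

$$
E[G_j(z_j+\delta\xi)-G_j(z_j)]=\delta^2[c_j-\Phi_j(z_j)+O(r)+o_\delta(1)],\tag{II.7}
$$

uniformly in $z_j>0$. Here $o_\delta(1)\to0$ as $\delta\to0$.

Some of these proposals are discarded. If $z_j\le z_0$, a discarded proposal would have increased $G_j$, so its omission lowers the mean. If $z_j>z_0$, a discarded proposal has $\delta|\xi|\ge z_0$, and such proposals contribute $o(\delta^2)$ by C.1. Thus (II.7) remains valid as an upper bound after discarding.

Under the regressor $\psi_0$, a step is accepted when $a_1\xi^-<z_1$ and, for the tetrahedron, $a_2\xi^+<z_2$. The mean change of $\omega w$ is therefore

$$
\gamma[J_1(z_1,m')+J_2(z_2,m')]+o(\gamma),\qquad m'=m+O(r).
$$

The mean change of the corrector term is $O(\gamma\eta/\delta^2)$. The uniform regressors, weighted by their probability, contribute $O(\gamma\eta^2)$.

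Adding these contributions and using (II.2), we bound the left side of (II.6) by

$$
\gamma\eta\,[c_1+c_2+O(r)+o_\delta(1)+O(\eta/\delta^2)]+o(\gamma).
$$

Since $c_1+c_2<0$, the stated choice of parameters proves (II.6).

### Step 4—The Estimate Is Trapped

Subtract the conditional means from the increments in (II.5) and (II.6), using both values of $\omega$ in the planar case. This gives finitely many martingales whose increments have conditional variance $O(\gamma^2)$. By (II.4), changes of the gain after time $t_0$ alter $L_\gamma$ by a total of at most $C\gamma(t_0)$.

Fix $\epsilon$ much smaller than $r$, and take $t_0$ large. By the inequalities of Doob and Chebyshev, the following event has conditional probability at least $1/2$, whatever the value of $x(t_0)$: after $t_0$, no step is longer than $\epsilon$, and no martingale moves by more than $\epsilon$.

Suppose that this event occurs, and that $d_j<\epsilon$ and $|w|<r/2$ at time $t_0$. Consider times up to and including the first exit from $N$. Each excursion of $d_j$ above $\epsilon$ starts below $C\epsilon$ and has negative drift by (II.5). Hence $d_j\le C\epsilon$.

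By (II.4), we then have $|L_\gamma-\omega w|\le C\epsilon$. The same excursion argument with (II.6) gives $|w|\le r/2+C\epsilon$. For small $\epsilon$ these bounds exclude an exit, so the estimate remains in $N$ forever.

With probability one, the martingales converge and the step lengths tend to zero. Since $\sum\gamma=\infty$, inequality (II.5) forces $d_j$ to return below every positive level infinitely often. The overshoots of its late excursions above that level tend to zero. Thus $d_j\to0$. For the tetrahedron, (II.4) and (II.6) give $w\to0$ in the same way, so $x(t)\to x^*$.

It remains to treat the first $t_0$ steps. Take $x(0)$ in the nonempty open subset of $D$ where

$$
|w|<r/2,\qquad d_j<\min\{\epsilon,\ \gamma(t_0)\alpha\delta^2/2\}.
$$

Under the regressor $\delta\psi_1$ we have $E\xi\le-\alpha\delta/2$. Hence $\xi\le-\alpha\delta/2$ with positive probability, and at every time $t\le t_0$ such a step from $x(0)$ is discarded. Therefore $x(t_0)=x(0)$ with positive probability. Theorems 2 and 3 follow. ∎
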